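\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\So}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\title{Near-Optimal Polynomial Spatiotemporal Tubes\\ in Quasi-Polynomial Time for Fixed Output Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the construction of spatiotemporal tubes (STTs) for temporal reach-avoid-stay tasks from finitely many samples of an arbitrary time-varying unsafe set. Das, Basu and Jagtap showed that the solution of a nonconvex scenario program is a valid tube if it passes a Lipschitz test, and they left open the cost of finding such a tube. We strengthen their theorem for tubes bounded by polynomials of a prescribed degree $q$. From the same samples, a dynamic program returns a tube of the same degree together with a certificate. The certificate needs no Lipschitz estimate and, whenever their test succeeds, is worse than theirs by at most a chosen tolerance $\delta$. If the underlying robust program is feasible, $O(q\delta^{-n-1})$ suitably placed samples give a tube within $3\delta$ of its global optimum, where the output dimension $n$ is fixed. Direct search takes time exponential in $q$. For fixed $n$, our running time is $2^{O(\log^3 s)}$, where $s$ is the largest of $q$, $1/\delta$ and the number of samples. Under the Exponential Time Hypothesis, we prove that the exponent $3$ cannot be lowered for any fixed $n\ge4$.
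\end{abstract}

\section{Introduction}
Many tasks for autonomous systems ask that a target be reached at a given time while moving obstacles are avoided. Symbolic control \cite{Tabuada} and control barrier functions \cite{Ames} give guarantees for tasks of this kind, but in their standard forms they use a model of the plant. Funnel and prescribed performance controllers \cite{BR,BIR} need only structural information, and they keep the output between given time-varying bounds. With such a controller, the difficulty moves to the design of the bounds.

Das, Basu and Jagtap \cite{DBJ} design these bounds, called spatiotemporal tubes (STTs), from samples of the unsafe set. They fix a template, which is polynomial in all their case studies, and replace a robust optimization program (ROP) by a scenario optimization program (SOP). Their Theorem 3.1 certifies the solution of the SOP if $\eta_S^*+\Lip\epsilon\le0$. Here $\eta_S^*$ is the optimal value, $\epsilon$ is the sampling radius, and $\Lip$ is built from Lipschitz constants of the tube. Later work on circular tubes \cite{DBVJ} uses a certificate of the same form. Both results presuppose a solution of a nonconvex program, which is obtained from an SMT solver. The experiments in \cite{DBJ} suggest polynomial growth of the computation time, and its conclusion leaves open how this time depends on the horizon, the unsafe set and the degree.

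Trajectory planners based on mixed-integer programs \cite{Deits}, graphs of convex sets \cite{GCS,STGCS} or moment relaxations \cite{EKLS} work with piecewise curves. Grid-based approximation algorithms \cite{DXCR} rely on constraints that are local in time. A bound on the degree of a single polynomial is not local, since each coefficient affects the whole horizon. We know of no earlier method that solves the ROP globally, to a given tolerance and at the prescribed degree, in time subexponential in that degree.

In this paper, we give such a method for polynomial templates and arbitrary unsafe sets. Theorem \ref{th:main} strengthens \cite[Theorem 3.1]{DBJ} for these templates. It produces the tube, certifies it without a Lipschitz estimate, and bounds its distance from the optimum of a feasible ROP. For fixed output dimension, it does so in time $2^{O(\log^3s)}$, where $s$ bounds the degree, the inverse tolerance and the number of samples. Theorem \ref{th:lower} shows that, under the Exponential Time Hypothesis, the exponent $3$ is optimal in every fixed dimension $n\ge4$. Under that hypothesis, the SOP therefore has no polynomial-time algorithm.

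The tools come from other areas. The upper bound combines nonserial dynamic programming \cite{BB} with rapidly decaying sampling kernels \cite{HT}, which are related to localized polynomial frames \cite{PX}. It also uses a dyadic decomposition towards the ends of an interval, as in Israel's treatment \cite{Israel} of the Landau--Widom transition region \cite{LW}. The lower bound uses cancellation by vanishing moments, as in \cite{BCR}, to build delay-line memories inside a polynomial. Tight quasi-polynomial bounds caused by logarithmically many scales also occur for hyperbolic intersection graphs \cite{KB}.

\section{Preliminaries and Problem Formulation}
\subsection{Notation}
We write $[a;b]$ for the integers from $a$ to $b$, $\log$ for the binary logarithm, and $\|\cdot\|$ for the maximum norm of vectors and functions. Given a horizon $t_c>0$, let $\theta(t)=\arccos(1-2t/t_c)\in[0,\pi]$. The polynomials of degree at most $q$ in $t$ are exactly the cosine polynomials of degree at most $q$ in $\theta$. For such a polynomial $P$, Bernstein's inequality \cite{DL} states that
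\begin{equation}\label{eq:bern}
|P(t)-P(t')|\le q\,\|P\|\,|\theta(t)-\theta(t')|,\qquad t,t'\in[0,t_c].
\end{equation}
An \emph{operation} is an arithmetic operation, a comparison, a rounding or an evaluation of an elementary function. Bit complexity is addressed in Remark \ref{rem:bits}.

\subsection{System Definition}
The intended plants are the pure-feedback systems of \cite{DBJ},
\[
\dot x_i=f_i(x_1,\dots,x_i)+g_i(x_1,\dots,x_i)x_{i+1}+w_i,\quad i\in[1;N],
\]
with input $x_{N+1}=u$ and output $y=x_1\in\R^n$. The maps $f_i,g_i$ are unknown and locally Lipschitz, the matrices $g_i+g_i^\top$ are uniformly positive definite, and the disturbances $w_i$ are bounded. Closed-form laws that keep $y$ inside given bounds are the subject of \cite{BR} and \cite[Section 4]{DBJ}. Our results concern the tube alone and do not use the dynamics.

\subsection{Problem Formulation}
The output space is a box $\Y=\prod_i[\Y_{i,L},\Y_{i,U}]$, translated and scaled so that $\Y\subseteq[-1,1]^n$. A temporal reach-avoid-stay (T-RAS) task consists of an initial set $\So$, a target set $\T$ and unsafe sets $\U(t)\subseteq\Y$. It requires $y(0)\in\So$, $y(t_c)\in\T$ and $y(t)\in\Y\setminus\U(t)$ on $[0,t_c]$. We put $\W=\{(t,y):t\in[0,t_c],\ y\in\U(t)\}$ and assume no regularity of this set.

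\begin{definition}[STT, \cite{DBJ}]
A tuple $\Gamma=(\gamma_{i,L},\gamma_{i,U})_{i\in[1;n]}$ of $C^1$ functions with $\gamma_{i,L}<\gamma_{i,U}$ on $[0,t_c]$ is an \emph{STT} if the box $\prod_i[\gamma_{i,L}(t),\gamma_{i,U}(t)]$ lies in $\So$ at $t=0$, in $\T$ at $t=t_c$, and in $\Y\setminus\U(t)$ for all $t\in[0,t_c]$.
\end{definition}

As in \cite{DBJ}, we fix boxes $\hat\So\subseteq\So\cap\Y$ and $\hat\T\subseteq\T\cap\Y$ and minimum widths $\gamma_{i,d}>0$. For $q\ge1$, let $\G_q$ be the set of tuples $\Gamma$ of polynomials of degree at most $q$ whose boxes at $0$ and $t_c$ are $\hat\So$ and $\hat\T$.

\begin{problem}
Given samples of $\W$ and a degree $q$, find a certified STT in $\G_q$ whose margin is within a given tolerance of the best possible, and determine the time needed to do so.
\end{problem}

\section{Sampling-based Construction of Polynomial Tubes}
For $v=(v_{i,L},v_{i,U})_i\in\R^{2n}$ and $y\in\R^n$, define
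\begin{align*}
\Phi_0(v)&=\max_i\max\{\Y_{i,L}-v_{i,L},\ v_{i,U}-\Y_{i,U},\ v_{i,L}-v_{i,U}+\gamma_{i,d}\},\\
\Phi(v,y)&=\min_i\min\{y_i-v_{i,L},\ v_{i,U}-y_i\}.
\end{align*}
The function $\Phi_0$ is $2$-Lipschitz, $\Phi$ is $1$-Lipschitz in each argument, and $\Phi_0(v)\le0$ implies $\|v\|\le1$. With its auxiliary variables eliminated, the ROP of \cite{DBJ} reads
\begin{equation}\label{eq:ROP}
\eta_q^*=\min_{\Gamma\in\G_q}\eta(\Gamma),\qquad
\eta(\Gamma)=\max\Big\{\max_{t\in[0,t_c]}\Phi_0(\Gamma(t)),\ \sup_{(t,y)\in\W}\Phi(\Gamma(t),y)\Big\}.
\end{equation}
The minimum exists because $\eta$ is continuous and coercive. We call the ROP \emph{feasible} if $\eta_q^*\le0$. Every $\Gamma\in\G_q$ with $\eta(\Gamma)<0$ is an STT.

The proof of \cite[Theorem 3.1]{DBJ} uses samples $(t_r,y_r)\in\W$, $r\in[1;N_t]$, such that every point of $\W$ is within Euclidean distance $\epsilon$ of a sample and every $t\in[0,t_c]$ is within $\epsilon$ of some $t_r$. We call such samples an \emph{$\epsilon$-net}. The SOP is
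\begin{equation}\label{eq:SOP}
\eta_S^*=\min_{\Gamma\in\G_q}\ \max_r\ \max\{\Phi_0(\Gamma(t_r)),\ \Phi(\Gamma(t_r),y_r)\}.
\end{equation}
If the lower and upper curves of a minimizer $\Gamma_S$ have Lipschitz constants $\Lip_L$ and $\Lip_U$, the constant in the test is $\Lip=\max\{\Lip_L+\Lip_U,\Lip_L+1,\Lip_U+1\}$. We allow more general data.

\begin{assumption}\label{as:data}
We are given $\epsilon>0$, samples $(t_r,y_r)\in\W$ and closed intervals $I_r\subseteq[0,t_c]$ containing $t_r$, for $r\in[1;N_t]$. For every $(t,y)\in\W$ there is an $r$ with $t\in I_r$ and $\|y-y_r\|\le\epsilon$.
\end{assumption}

An $\epsilon$-net satisfies this assumption with $I_r=[t_r-\epsilon,t_r+\epsilon]\cap[0,t_c]$. We call the data \emph{$q$-adapted} if every interval $\theta(I_r)$ has length at most $\epsilon/q$. Taking one sample from each cell of a uniform $(\theta,y)$-grid that meets $\W$ gives $q$-adapted data with
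\begin{equation}\label{eq:count}
N_t\le\lceil\pi q/\epsilon\rceil\,\lceil2/\epsilon\rceil^n .
\end{equation}

The next lemma expresses a polynomial, without raising its degree, through coefficients of which only a few matter at any one time.

\begin{lemma}\label{lem:dict}
Let $q\ge1$, $0<\beta\le1/2$ and $\ell_\beta=\log(\beta^{-1}\log2q)$. There are explicit real cosine polynomials $\psi_1,\dots,\psi_K$ of degree at most $q$, with $K=O(q)$, intervals $J_1,\dots,J_K\subseteq[0,\pi]$ and a finite set $\A\subset\R$ containing $0$, with the following properties. For $c\in\R^K$, write
\[
P_c=\sum_kc_k\psi_k,\qquad \tilde P_c(\theta)=\sum_{k:\ \theta\in J_k}c_k\psi_k(\theta).
\]
\begin{itemize}
\item[(i)] Each $\theta$ lies in at most $w=O(\ell_\beta\log2q)$ of the intervals, and $\log|\A|=O(\ell_\beta)$.
\item[(ii)] $\|P_c-\tilde P_c\|\le\beta$ for all $c\in\A^K$.
\item[(iii)] If $\deg P\le q$ and $\|P\|\le1$, then $\|P-\tilde P_c\|\le\beta$ for some $c\in\A^K$.
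\end{itemize}
If the $\psi_k$ may have degree $2q$, the same holds with $w$ and $\log|\A|$ both $O(\log(1/\beta))$.
\end{lemma}

\begin{proof}
\emph{Step (i): Frequency bands.} We partition $[-q;q]$ into integer intervals, called bands, and give each band $I$ a guard width $g\ge0$. The bands $\{q\}$ and $\{-q\}$ have $g=0$. For each $g\in\{1,2,4,\dots\}$ with $g\le q$, the nonempty sets among
\[
\{k\ge0:\ g\le q-k<2g\},\qquad\{k<0:\ g\le q+k<2g\}
\]
are bands with guard width $g$. There are $B=O(\log2q)$ bands, and each satisfies $I+[-g;g]\subseteq[-q;q]$. Put $A=1+\ln(2q+1)$. When degree $2q$ is allowed, we instead use the single band $I=[-q;q]$ with $g=q$, and put $A=B=1$. In both cases $M:=|I|+2g\le5(g+1)$, and the sum of $M$ over the bands is $O(q)$. Let $\rho=\lceil\log(336AB/\beta)\rceil$.

\emph{Step (ii): Kernels.} Fix a band and let $m=\lfloor g/(2\rho)\rfloor$. Convolve the indicator of $I+[-\rho m;\rho m]$ with $\rho$ copies of the uniform distribution on $[-m;m]$. The resulting sequence $a(k)$ equals $1$ on $I$ and vanishes outside $I+[-g;g]$. Let $V(x)=\sum_ka(k)e^{\ii kx}$. Since $2m+1\ge(g+1)/(2\rho)\ge M/(10\rho)$, we have for $|x|\le\pi$
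\[
\frac{|V(x)|}{M}\le\left|\frac{\sin((2m+1)x/2)}{(2m+1)\sin(x/2)}\right|^\rho\le\min\Big\{1,\Big(\frac{10\pi\rho}{M|x|}\Big)^\rho\Big\}.
\]
For each of the $M$ multiples $\xi$ of $2\pi/M$ in $(-\pi,\pi]$, define
\[
E_\xi(\theta)=\frac{V(\theta-\xi)+V(-\theta-\xi)}{2M}=\frac1M\sum_ka(k)e^{-\ii k\xi}\cos k\theta .
\]
The $\psi_k$ are the real and imaginary parts of all these functions, over all bands. They have the required degree. For $\theta\in[0,\pi]$, both numbers $\pm\theta-\xi$ are at distance at least $|\theta-|\xi||$ from $2\pi\mathbb Z$. Hence
\[
|E_\xi(\theta)|\le\min\{1,(5\rho/X)^\rho\},\qquad X=\frac{M}{2\pi}\big|\theta-|\xi|\big|.
\]
Both parts of $E_\xi$ are assigned the interval $\{\theta\in[0,\pi]:X\le10\rho\}$. Each value of $|\xi|$ belongs to at most four functions of the band, so each $\theta$ lies in at most $w=4B(20\rho+1)$ intervals. If $\|c\|\le A$, then
\begin{equation}\label{eq:tail}
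\|P_c-\tilde P_c\|\le8AB\sum_{j\ge0}\Big(\frac{5\rho}{10\rho+j}\Big)^\rho\le168AB\,2^{-\rho}\le\beta/2 .
\end{equation}
Let $\A$ consist of the multiples of $\beta/(2w)$ in $[-A,A]$. Properties (i) and (ii) follow, in both versions of the lemma.

\emph{Step (iii): Reproduction.} Write $P=\sum_kp_ke^{\ii k\theta}$ and $P_I=\sum_{k\in I}p_ke^{\ii k\theta}$. Then $|P_I|\le A$ on $\R$. This is trivial for the single band. Otherwise it holds because $P_I$ is the convolution of $P$ with a kernel bounded by $\min\{|I|,\pi/|x|\}$, a function with mean $1+\ln|I|$ on $[-\pi,\pi]$.

The support of $a$ lies in $M$ consecutive integers and $a=1$ on $I$. Discrete orthogonality therefore gives $P_I(\theta)=M^{-1}\sum_\xi P_I(\xi)V(\theta-\xi)$. As $P=\sum_IP_I$ is real and even,
\[
P=\sum_I\sum_\xi\operatorname{Re}\big(P_I(\xi)E_\xi\big).
\]
Thus $P=P_c$ with $\|c\|\le A$. Rounding $c$ towards zero into $\A^K$ changes $\tilde P_c$ by at most $\beta/2$, since $|\psi_k|\le1$. Together with \eqref{eq:tail}, this proves (iii).
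\end{proof}

\begin{algo}\label{alg}
The input is a degree $q$, a tolerance $\delta$ and data satisfying Assumption \ref{as:data}.
\begin{enumerate}
\item Put $\beta=\delta/13$ and $G=\lceil\pi q/\beta\rceil$, and form the objects of Lemma \ref{lem:dict}. For $a\in[0;G]$, let $\theta_a=a\pi/G$, let $R_a$ be the set of $r$ with $\operatorname{dist}(\theta_a,\theta(I_r))\le\beta/q$, and define
\[
\varphi_a(v)=\max\Big\{\Phi_0(v),\ \max_{r\in R_a}\Phi(v,y_r)+\epsilon\Big\}.
\]
\item A \emph{state} $\sigma$ at $a$ assigns a vector $c_k\in\A^{2n}$ to every $k$ with $\theta_a\in J_k$. Its value is $v(\sigma)=\sum_kc_k\psi_k(\theta_a)$, summed over these $k$. Keep only the states with $\|v(\sigma)\|\le1+\beta$. At $a=0$ and $a=G$, also require $v(\sigma)$ to be within $\beta$ of the prescribed end values.
\item Call states at $a-1$ and $a$ \emph{compatible} if they agree on their common indices. Compute $D_0(\sigma)=\varphi_0(v(\sigma))$ and, with $\min\emptyset=\infty$,
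\[
D_a(\sigma)=\max\Big\{\varphi_a(v(\sigma)),\ \min_{\sigma'\text{ compatible with }\sigma}D_{a-1}(\sigma')\Big\}.
\]
\item Let $\mu=\min_\sigma D_G(\sigma)$ and trace back an optimal sequence of states. Set all unassigned $c_k$ to $0$. Add to $\sum_kc_k\psi_k$ the affine function of $t$ that makes its end values exact. Return the result $\hat\Gamma$ and the number $\hat\eta=\mu+10\beta$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{th:main}
Let Assumption \ref{as:data} hold, and let $q\ge1$, $0<\delta\le1/2$ and $\ell=\log(\delta^{-1}\log2q)$. Algorithm \ref{alg} uses at most
\begin{equation}\label{eq:time}
q(N_t+q)\,2^{O(n\ell^2\log2q)}
\end{equation}
operations, with an absolute implied constant. It returns $\hat\Gamma\in\G_q$ and $\hat\eta\in\R$ with the following properties.
\begin{itemize}
\item[(a)] $\eta(\hat\Gamma)\le\hat\eta$. In particular, $\hat\Gamma$ is an STT if $\hat\eta<0$.
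\item[(b)] If the data come from an $\epsilon$-net and $\eta_S^*+\Lip\epsilon\le0$, then $\hat\eta\le\eta_S^*+\Lip\epsilon+\delta$.
\item[(c)] If the data are $q$-adapted and $\eta_q^*\le0$, then $\hat\eta\le\eta_q^*+2\epsilon+\delta$.
\end{itemize}
If $\hat\Gamma$ is allowed to lie in $\G_{2q}$, then $q(N_t+q)\,2^{O(n\log^2(1/\delta))}$ operations suffice for (a)--(c), where $\eta_S^*$ and $\eta_q^*$ still refer to degree $q$.
\end{theorem}

\begin{proof}
The two variants differ only in the version of Lemma \ref{lem:dict} that is used, and we treat them together. Define
\[
\bar\eta(\Gamma)=\max\Big\{\max_t\Phi_0(\Gamma(t)),\ \max_r\max_{t\in I_r}\Phi(\Gamma(t),y_r)+\epsilon\Big\}.
\]
Assumption \ref{as:data} gives $\eta\le\bar\eta$. We show that
\begin{equation}\label{eq:key}
\bar\eta(\hat\Gamma)\le\hat\eta\le\bar\eta(\Gamma)+\delta\qquad\text{for all }\Gamma\in\G_q\text{ with }\|\Gamma\|\le1 .
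\end{equation}
Each $J_k$ is an interval, so the index $k$ occurs in consecutive states. Compatible sequences of states are therefore exactly the restrictions of single assignments $(c_k)_k$. The number $\mu$ is the minimum of $\max_a\varphi_a(v(\sigma_a))$ over compatible sequences of retained states.

\emph{Step (i): The right inequality.} Apply Lemma \ref{lem:dict}(iii) to each component of $\Gamma$. This gives a compatible sequence whose values are within $\beta$ of those of $\Gamma$, so its states are retained. By \eqref{eq:bern} and the definition of $R_a$, the value of $\Gamma$ at $\theta_a$ has cost $\varphi_a$ at most $\bar\eta(\Gamma)+\beta$. Since $\varphi_a$ is $2$-Lipschitz, $\mu\le\bar\eta(\Gamma)+3\beta$, and so $\hat\eta\le\bar\eta(\Gamma)+\delta$. Taking $\Gamma$ affine shows that $\mu$ is always finite.

\emph{Step (ii): The left inequality.} Let $v_a$ be the values of the optimal states. By Lemma \ref{lem:dict}(ii), $\sum_kc_k\psi_k$ is within $\beta$ of $v_a$ at $\theta_a$. The affine correction thus has norm at most $2\beta$, and $\hat\Gamma$ is within $3\beta$ of $v_a$ at $\theta_a$. Given $t$, choose $a$ with $|\theta(t)-\theta_a|\le\beta/(2q)$. As $\deg\hat\Gamma\le2q$, inequality \eqref{eq:bern} yields
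\[
\|\hat\Gamma(t)-v_a\|\le3\beta+\beta\|\hat\Gamma\| .
\]
It follows that $\|\hat\Gamma\|\le(1+4\beta)/(1-\beta)\le2$, and then that $\|\hat\Gamma(t)-v_a\|\le5\beta$. Moreover, $t\in I_r$ implies $r\in R_a$. Hence $\bar\eta(\hat\Gamma)\le\mu+10\beta$. This proves \eqref{eq:key} and (a).

\emph{Step (iii): Parts (b) and (c).} For an $\epsilon$-net, comparison with the nearest sample time gives $\Phi_0(\Gamma_S(t))\le\eta_S^*+(\Lip_L+\Lip_U)\epsilon$. For $t\in I_r$, we also have $\Phi(\Gamma_S(t),y_r)\le\eta_S^*+\max\{\Lip_L,\Lip_U\}\epsilon$. These are the estimates of \cite{DBJ}, and they give
\begin{equation}\label{eq:old}
\bar\eta(\Gamma_S)\le\eta_S^*+\Lip\epsilon .
\end{equation}
Under the hypothesis of (b), this implies $\|\Gamma_S\|\le1$, so \eqref{eq:key} applies to $\Gamma_S$.

For (c), let $\Gamma$ attain $\eta_q^*\le0$, so that $\|\Gamma\|\le1$. By \eqref{eq:bern}, $\|\Gamma(t)-\Gamma(t_r)\|\le\epsilon$ on $I_r$. Since $(t_r,y_r)\in\W$, we get $\bar\eta(\Gamma)\le\eta_q^*+2\epsilon$, and \eqref{eq:key} applies again.

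\emph{Step (iv): Cost.} There are $O(q/\delta)$ grid points, each with at most $S=|\A|^{2nw}$ states. At one grid point, evaluating the relevant $\psi_k$ takes $O(wq)$ operations, the costs take $O(Sn(w+N_t))$, and the recursion takes $O(S^2nw)$. Forming the cosine coefficients of the $\psi_k$ and of $\hat\Gamma$ takes $O((n+w)q^2)$. The stated bounds follow from Lemma \ref{lem:dict}(i).
\end{proof}

\begin{remark}
Part (c) makes the construction complete for strictly feasible problems. If $\eta_q^*<0$, run the algorithm on $q$-adapted data with $\epsilon=\delta=1/2,1/4,\dots$. It certifies an STT at the latest when $3\delta<|\eta_q^*|$. Conversely, an output $\hat\eta>3\delta$ proves that the ROP is infeasible at degree $q$.
\end{remark}

\begin{remark}\label{rem:bits}
The computed quantities are needed only to absolute accuracy $(\delta/q)^{O(1)}$, and the resulting errors are absorbed by taking $\beta=\delta/20$ and $\hat\eta=\mu+12\beta$. The proof also works for any set $R_a$ lying between those defined by the radii $\beta/(2q)$ and $\beta/q$. For rational data, the bounds therefore hold on a Turing machine up to a polynomial overhead.
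\end{remark}

\section{A Lower Bound on the Computation Time}
Let $s=\max\{q,N_t,1/\delta\}$. For fixed $n$, the bound \eqref{eq:time} is $2^{O(\log^3s)}$. Its three logarithms count the frequency bands, the active coefficients per band, and the bits per coefficient. We show that all three are needed. The Exponential Time Hypothesis (ETH) \cite{IP} implies that satisfiability of 3-CNF formulas in $m$ variables cannot be decided in time $2^{o(m)}$.

\begin{theorem}\label{th:lower}
Assume ETH, and fix $n\ge4$ and $\zeta>0$. No algorithm with running time $2^{O((\log s)^{3-\zeta})}$ can, given rational $q$-adapted data with $\epsilon=\delta$, distinguish between the cases
\begin{itemize}
\item[(a)] $\eta_q^*\le-4\delta$;
\item[(b)] no member of $\G_q$ is an STT.
\end{itemize}
Nor can such an algorithm compute the value $\eta_S^*$ of the SOP \eqref{eq:SOP} to within $\delta$. For $n=3$, both statements hold with $2-\zeta$ in place of $3-\zeta$.
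\end{theorem}

By Theorem \ref{th:main}, the sign of $\hat\eta$ distinguishes (a) from (b). So the exponent $3$ is attained for this same problem. The reduction passes through the following model.

\begin{definition}
A \emph{program} has finitely many registers, initially zero, and one step at each time $k\in[1;K]$. A step names at most three registers and lists the permitted pairs of their old and new contents. The other registers do not change. A \emph{run} is a sequence of register contents permitted by all $K$ steps.

A program may have \emph{signals} $e=1,2,\dots$ with tolerances $\kappa_e\in(0,1]$. A step may be marked as a \emph{write} or as a \emph{read} of one signal. It then has a rational \emph{value} $z_k$, which is a tabulated function of the new contents of its registers. Given a run, put
\[
F_e(t)=\sum_{k\text{ writes }e}\frac{z_k}{t-k}.
\]
The run is \emph{$c$-accurate} if $|z_k-F_e(k)|\le c\kappa_e$ whenever step $k$ reads $e$. The program has \emph{size} at most $\rho$ if its registers have at most $\rho$ bits, and if $K$ and the numerators and denominators of all values and tolerances are at most $2^\rho$ in modulus.
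\end{definition}

One signal can replace many registers. The following lemma is proved in Appendix A.

\begin{lemma}\label{lem:compress}
Let $\Pi$ be a program of size at most $\rho$, where $\rho\ge2$, with at most $hr$ registers, where $h,r\in[1;\rho]$. In time $2^{O(\rho\log^2\rho)}$ one can construct a program $\Pi'$ with one more signal, $O(h)$ registers and size $O(\rho\log^2\rho)$, with these properties. If $\Pi$ has a $1$-accurate run, so does $\Pi'$. If $\Pi'$ has a $4$-accurate run, so does $\Pi$.
\end{lemma}

We use three classical facts on $[-1,1]$ \cite{DL,Rivlin}. Let $\chi_Q(t)=\cos(Q\arccos t)$.
\begin{itemize}
\item[(F1)] If $\deg P\le q$, then $\|P'\|\le q^2\|P\|$.
\item[(F2)] If $\deg P<Q$ and $|P|\le1$ at the zeros of $\chi_Q$, then $\|P\|\le1+\frac2\pi\ln Q\le Q$.
\item[(F3)] The Bernstein polynomial of degree $q$ of an $L$-Lipschitz function $f$ agrees with $f$ at $\pm1$, has norm at most $\|f\|$, and is within $L/\sqrt q$ of $f$.
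\end{itemize}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We first treat $n\ge4$. Two output coordinates will hold the state of a finite automaton, and two will hold its signals.

\textbf{Stage 1: From a formula to an automaton.} Take a 3-CNF formula in $m$ variables without repeated clauses, and put $p=\lceil m^{1/3}\rceil$. A program with $p^2$ registers of $p$ bits can guess an assignment and then test one clause per step. It has size $O(p)$ and no signals, and it has a run exactly when the formula is satisfiable.

Apply Lemma \ref{lem:compress} with $h=r=p$, and then again with $h=1$ and $r=O(p)$. The result has two signals, $O(1)$ registers and size $O(p\log^4p)$. It has a $1$-accurate run if the formula is satisfiable, and no $4$-accurate run otherwise. Call the joint content of its registers a \emph{state}. Choose a power of two $E=2^{O(p\log^4p)}$, $E\ge2$, that bounds the number of states, the length $K$, all $|z_k|$ and both $1/\kappa_e$. Identify the states with distinct multiples of $1/(2E)$ in $(0,1/2]$.

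\textbf{Stage 2: Placing the steps.} We take $t_c=2$ and translate the horizon to $[-1,1]$. Put
\[
Q=2^{10}E^4,\quad q=Q+1,\quad\alpha=\frac1{4EQ^2},\quad\delta_1=\frac1{8E},\quad\delta_2=\frac{\alpha}{4EQ^3},
\]
and $\Omega(t)=\alpha(1-t^2)\chi_Q(t)$. For $k\in[1;K]$, choose $\tau_k$ within $\pi/Q$ of $k/(2E)$, such that $\chi_Q(\tau_k)=0$ if step $k$ is a write and $|\chi_Q(\tau_k)|=1$ otherwise. Set $\tau_0=-1/2$ and $\tau_{K+1}=3/4$. Consecutive times differ by at least $1/(4E)$, and $|\Omega(\tau_k)|\ge\alpha/2$ at every read. For a run, put $a_k=z_k/(2E)$, so that $|a_k|\le1$, and let
\[
\tilde F_e(t)=\sum_{k\text{ writes }e}\frac{a_k}{t-\tau_k}.
\]
Compare this with the same sum at the unperturbed times $k/(2E)$. Each term changes by at most $16\pi E^2/Q$. So, whenever step $k$ reads $e$,
\begin{equation}\label{eq:move}
|\tilde F_e(\tau_k)-F_e(k)|\le16\pi E^3/Q\le\kappa_e .
\end{equation}
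The product $\Omega\tilde F_e$ is a polynomial of degree at most $q$. It equals $a_k\Omega'(\tau_k)$ at the times $\tau_k$ when $e$ is written, and it vanishes at all other zeros of $\Omega$. By (F1) applied to $\chi_Q$, its norm is at most $\alpha EQ^2=1/4$.

\textbf{Stage 3: The task.} Let $\Y=[-1,1]^n$, $\So=\hat\So=\T=\hat\T=[-\delta_2/2,\delta_2/2]^n$ and $\gamma_{i,d}=\delta_2/2$. Put $i(k)=1$ for even $k$ and $i(k)=2$ for odd $k$. Let $\W_0$ consist of the points $(t,y)\in[-1,1]\times\Y$ that violate one of the following rules.
\begin{itemize}
\item[(R1)] $\|y\|<1$.
\item[(R2)] If $t\in[\tau_k,\tau_{k+1}]$ with $k\in[0;K]$, then $y_{i(k)}$ is at distance less than $\delta_1$ from a state. This state is unique, and we call it $x_k(y)$. For $k=0$ it must be the initial state.
\item[(R3)] If $t=\tau_k$ with $k\in[1;K]$, then step $k$ permits the transition from $x_{k-1}(y)$ to $x_k(y)$.
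\item[(R4)] In the situation of (R3), let $z_k$ and $a_k$ be determined by $x_k(y)$. If the step writes $e$, then $|y_{2+e}-a_k\Omega'(\tau_k)|<\delta_2$. If it reads $e$, then $|y_{2+e}/\Omega(\tau_k)-z_k|<5\kappa_e/2$.
\item[(R5)] If $t$ is a zero of $\chi_Q$ at which $e$ is not written, then $|y_{2+e}|<\delta_2$.
\end{itemize}
The set $\W_0$ is a union of $E^{O(1)}$ explicit closed boxes. Round these boxes outwards, within $[-1,1]\times\Y$, to dyadic coordinates, moving each face by at most $\omega=\delta_2/(8q^2)$. Their union is the unsafe set $\W$. Finally, put $\delta=\delta_2/16$.

\textbf{Stage 4: A tube gives a satisfying assignment.} Suppose that $\Gamma\in\G_q$ is an STT, and let $P_i=(\gamma_{i,L}+\gamma_{i,U})/2$. The graph of $P$ obeys all the rules, and $P(\pm1)=0$. By continuity, $x_k(P(t))$ is constant on $[\tau_k,\tau_{k+1}]$. By (R3), these constants form a run.

For this run, consider $P_{2+e}-\Omega\tilde F_e$. It has degree at most $Q+1$ and vanishes at $\pm1$. By (R4) and (R5), its modulus is less than $\delta_2$ at each zero of $\chi_Q$, where $1-t^2\ge Q^{-2}$. Dividing by $1-t^2$ and applying (F2) gives $\|P_{2+e}-\Omega\tilde F_e\|\le Q^3\delta_2$. At a read, (R4) and \eqref{eq:move} now give
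\[
|z_k-F_e(k)|\le\tfrac52\kappa_e+2Q^3\delta_2/\alpha+\kappa_e\le4\kappa_e .
\]
The run is $4$-accurate, so the formula is satisfiable.

\textbf{Stage 5: A satisfying assignment gives a tube.} Take a $1$-accurate run $x_0,\dots,x_K$. For $i=1,2$, consider the function that equals $x_k$ on each $[\tau_k,\tau_{k+1}]$ with $i(k)=i$, vanishes at $\pm1$, and is linear on the remaining intervals. It is $2E$-Lipschitz. Let $P_i$ be its Bernstein polynomial of degree $q$. By (F3), the error is at most $2E/\sqrt q\le\delta_1/2$. Put $P_{2+e}=\Omega\tilde F_e$, and let any further components be zero. Then $\|P\|\le1/2$ and $P(\pm1)=0$.

Every $(t,y)$ with $\|y-P(t)\|<\delta_2$ obeys all the rules. For (R1)--(R3) this holds because $\delta_2\le\delta_1/2$. For the writes and for (R5), $P$ takes exactly the prescribed value. For the reads, \eqref{eq:move} bounds the error by $2\kappa_e+2\delta_2/\alpha<5\kappa_e/2$.

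Let $\Gamma\in\G_q$ have boundaries $P_i\pm\delta_2/2$. Then $\Phi_0(\Gamma(t))=-\delta_2/2$, and on $\W_0$ we have
\[
\Phi(\Gamma(t),y)=\delta_2/2-\|y-P(t)\|\le-\delta_2/2 .
\]
By (F1), passing from $\W_0$ to $\W$ adds at most $(q^2+1)\omega\le\delta_2/4$. Hence $\eta_q^*\le-\delta_2/4=-4\delta$.

\textbf{Stage 6: Conclusion.} Satisfiable formulas give case (a), and unsatisfiable formulas give case (b). The points of $\W$ on a sufficiently fine dyadic grid, of mesh $E^{-O(1)}$, provide $q$-adapted data with $\epsilon=\delta$. Thus $s$ and the time spent on the reduction are both $E^{O(1)}$, and $\log s=O(m^{1/3}\log^4m)$. An algorithm with the stated running time would decide satisfiability in time $2^{o(m)}$, contrary to ETH.

For the SOP, use instead an $\epsilon$-net with $\epsilon=\delta/(4q^2)$. It has $E^{O(1)}$ points, and its times are $\epsilon$-dense because of (R1). If the formula is satisfiable, then $\eta_S^*\le\eta_q^*\le-4\delta$. Conversely, suppose that $\eta_S^*<-\delta$. Then $\|\Gamma_S(t_r)\|\le1$ for all $r$, so (F1) gives $\|\Gamma_S\|\le2$ and $\Lip\le4q^2$. By \eqref{eq:old}, $\Gamma_S$ is an STT, and the formula is satisfiable. Knowing $\eta_S^*$ to within $\delta$ therefore decides satisfiability.

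For $n=3$, start from $p=\lceil m^{1/2}\rceil$ registers of $p$ bits, and apply Lemma \ref{lem:compress} once with $h=1$ and $r=p$. There is then only one signal, and the same argument applies with $\log s=O(m^{1/2}\log^2m)$.
\end{proof}

\section{Discussion and Comparison}
Table \ref{tab} compares worst-case bounds for polynomial tubes. The second and third rows are the direct ways to solve the problem globally. The fourth row searches a grid for a curve that is $O(q)$-Lipschitz in $\theta$ and then applies Jackson's theorem \cite{DL}. This takes polynomial time for fixed $n$, but it multiplies the degree by a factor of order $1/\delta$.

\begin{table}[ht]
\centering
\caption{Constructing a tube that competes with the best tube of degree $q$.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Degree returned & Worst-case cost\\
\midrule
SOP with an SMT solver \cite{DBJ} & $q$ & no bound proved\\
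Enumerating the disjunctions & $q$ & $(2n)^{N_t}$ linear programs\\
Searching a grid of coefficients & $q$ & $N_t\,(q/\delta)^{O(nq)}$\\
Grid search and approximation & $O(q/\delta)$ & polynomial for fixed $n$\\
Theorem \ref{th:main}, second variant & $2q$ & $q(N_t+q)\,2^{O(n\log^2(1/\delta))}$\\
Theorem \ref{th:main} & $q$ & $q(N_t+q)\,2^{O(n\ell^2\log2q)}$\\
\bottomrule
\end{tabular}
\end{table}

The bounds address the three quantities singled out in \cite{DBJ}. For a given degree and $q$-adapted data, the horizon does not enter. The unsafe set enters only through $N_t$, and linearly. For fixed $n$ and $\delta$, the dependence on the degree is $q^{O((\log\log q)^2)}$, and it becomes polynomial if the degree may be doubled.

The sampling requirement also improves for fast tubes. The test $\eta_S^*+\Lip\epsilon\le0$ forces $\epsilon\le|\eta_S^*|/\Lip$. For a fixed set $\W$ of positive volume, an $\epsilon$-net then has at least of the order of $(\Lip/|\eta_S^*|)^{n+1}$ points, and $\Lip$ can be of order $q^2/t_c$. The count \eqref{eq:count} is linear in $q$ and is known before any program is solved.

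These are worst-case results. The constants in Algorithm \ref{alg} are large, and we make no claim about its speed on low-degree examples such as those of \cite{DBJ}. Also, \cite[Theorem 3.1]{DBJ} allows general $C^1$ basis functions, whereas our algorithm uses the polynomial structure.

\section{Conclusion and Future Work}
For arbitrary time-varying unsafe sets in fixed output dimension, a feasible ROP over polynomial tubes of prescribed degree can be solved from samples, with a certificate and to any additive tolerance, in time $2^{O(\log^3s)}$. Under ETH, the exponent $3$ is optimal for $n\ge4$, and the best exponent lies between $2$ and $3$ for $n=3$.

The exact exponent for $n\le3$ remains open, as does the optimality of the bound for doubled degree. The cost is exponential in $n$, and input constraints are not treated. It would also be useful to know whether the localized representation of Lemma \ref{lem:dict} can accelerate practical solvers.

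\begin{thebibliography}{99}
\bibitem{Tabuada} P. Tabuada. \emph{Verification and Control of Hybrid Systems: A Symbolic Approach}. Springer, 2009.
\bibitem{Ames} A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath and P. Tabuada. Control barrier functions: Theory and applications. \emph{European Control Conference}, 2019.
\bibitem{BR} C. P. Bechlioulis and G. A. Rovithakis. A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. \emph{Automatica}, 50, 2014.
\bibitem{BIR} T. Berger, A. Ilchmann and E. P. Ryan. Funnel control -- a survey. arXiv:2310.03449.
\bibitem{DBJ} R. Das, A. Basu and P. Jagtap. Spatiotemporal tubes for temporal reach-avoid-stay tasks in unknown systems. arXiv:2411.13834.
\bibitem{DBVJ} R. Das, A. Basu, C. Verginis and P. Jagtap. Temporal reach-avoid-stay control for differential drive systems via spatiotemporal tubes. arXiv:2512.05495.
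\bibitem{Deits} R. Deits and R. Tedrake. Efficient mixed-integer planning for UAVs in cluttered environments. \emph{ICRA}, 2015.
\bibitem{GCS} T. Marcucci, M. Petersen, D. von Wrangel and R. Tedrake. Motion planning around obstacles with convex optimization. arXiv:2205.04422.
\bibitem{STGCS} J. Tang, Z. Mao, L. Yang and H. Ma. Spatiotemporal and multi-robot motion planning on graphs of space-time convex sets. arXiv:2607.00444.
\bibitem{EKLS} B. El Khadir, J. B. Lasserre and V. Sindhwani. Piecewise-linear motion planning amidst static, moving, or morphing obstacles. \emph{ICRA}, 2021.
\bibitem{DXCR} B. Donald, P. Xavier, J. Canny and J. Reif. Kinodynamic motion planning. \emph{J. ACM}, 40, 1993.
\bibitem{BB} U. Bertel\`e and F. Brioschi. \emph{Nonserial Dynamic Programming}. Academic Press, 1972.
\bibitem{HT} H. D. Helms and J. B. Thomas. Truncation error of sampling-theorem expansions. \emph{Proc. IRE}, 50, 1962.
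\bibitem{PX} P. Petrushev and Y. Xu. Localized polynomial frames on the interval with Jacobi weights. \emph{J. Fourier Anal. Appl.}, 11, 2005.
\bibitem{Israel} A. Israel. The eigenvalue distribution of time-frequency localization operators. Preprint, 2015.
\bibitem{LW} H. J. Landau and H. Widom. Eigenvalue distribution of time and frequency limiting. \emph{J. Math. Anal. Appl.}, 77, 1980.
\bibitem{BCR} G. Beylkin, R. Coifman and V. Rokhlin. Fast wavelet transforms and numerical algorithms I. \emph{Comm. Pure Appl. Math.}, 44, 1991.
\bibitem{KB} S. Kisfaludi-Bak. Hyperbolic intersection graphs and (quasi)-polynomial time. \emph{SODA}, 2020.
\bibitem{DL} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{IP} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.}, 62, 2001.
\bibitem{Rivlin} T. J. Rivlin. \emph{Chebyshev Polynomials}, 2nd edition. Wiley, 1990.
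\end{thebibliography}

\subsection*{Appendix A. Proof of Lemma \ref{lem:compress}}
We store the registers of $\Pi$ in $h$ delay lines, which share the new signal and run on different time scales. Let $K$ be the length of $\Pi$. Put $\nu=\lceil C\rho\log\rho\rceil$ and $H=3\nu+3$, where $C$ is a large absolute constant. In particular, $\nu\ge16r\log(16r)$ and $\nu\ge\rho+4$.

\emph{Step (i): Reading weights.} Let $Z(k)=\prod(k-k')$, where $k'$ runs over the $16r$ integers in $[-8r;8r]\setminus\{r\}$. Define a rational function $R$ and rational numbers $\mu_u$ by the partial fraction expansion
\[
R(k)=\frac{Z(k)}{Z(r)}\prod_{u=0}^{3\nu}\frac{rH+1+u}{kH+1+u}=\sum_{u=0}^{3\nu}\frac{\mu_u}{kH+1+u}.
\]
Then $R(r)=1$, and $R$ vanishes at the other integers in $[-8r;8r]$. For $|k|>8r$, we have $|Z(k)/Z(r)|\le(2|k|)^{16r}$, and each factor of the product has modulus at most $4r/|k|<1/2$. Hence
\begin{equation}\label{eq:R}
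|R(k)|\le(16r)^{16r}2^{-3\nu}\le2^{-2\nu}\qquad\text{for all integers }k\ne r .
\end{equation}

Since $R(k)=O(|k|^{-2\nu-1})$ at infinity, the weights $\mu_u$ annihilate all polynomials in $u$ of degree less than $2\nu$. Equivalently, $(1-x)^{2\nu}$ divides $\sum_u\mu_ux^u$. We may thus write
\begin{equation}\label{eq:lambda}
\sum_{u=0}^{3\nu}\mu_ux^u=(1-x)^\nu\sum_{l=0}^{2\nu}\lambda_lx^l,
\end{equation}
and the weights $\lambda_l$ annihilate all polynomials in $l$ of degree less than $\nu$. The residue formula gives $|\mu_u|\le(8r+1)^{16r}(2rH)^{3\nu+1}$. Each division by $1-x$ takes partial sums, and so multiplies the $\ell^1$ norm of the coefficients by at most $H$. Therefore $\sum_l|\lambda_l|\le\nu^{C_0\nu}$ for an absolute integer $C_0\ge3$ that does not depend on $C$.

\emph{Step (ii): Slots.} Put $B=8H\nu^{C_0}$, $\Delta=2(r+1)HB^h$ and $K'=K\Delta$. As $\log K'=O(\rho\log\nu)$, we have $K'\le2^\nu$ if $C$ is large. For each level $j\in[1;h]$, divide $[0,K']$ into the \emph{slots}
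\[
c=(j,i):\quad iHB^j<t<(i+1)HB^j,\qquad i=0,1,\dots
\]
There are at most $K'$ slots in total, and any two are nested or disjoint. The slot $c=(j,i)$ has write times and read times
\[
p_{c,m}=(iH+\nu+1-m)B^j,\quad m\in[0;\nu],\qquad t_{c,l}=(iH+\nu+2+l)B^j,\quad l\in[0;2\nu].
\]
These are multiples of $B$, at distance at least $B^j$ from the ends of $c$. Since $H$ divides $B$, they are ends of slots at every lower level. Hence all these times are distinct. Define
\[
S_c(t)=\sum_{m=0}^\nu(-1)^m\binom\nu m\frac{B^j}{t-p_{c,m}},\qquad\Lambda_c(F)=\sum_{l=0}^{2\nu}\lambda_lF(t_{c,l}).
\]

\emph{Step (iii): Interference.} If $c=(j,i)$ and $c'=(j,i-k)$, then $t_{c,l}-p_{c',m}=(kH+1+l+m)B^j$. By \eqref{eq:lambda}, $\Lambda_c(S_{c'})=R(k)$.

Now let $c$ and $c'$ be disjoint slots of different levels, and let $j$ be the higher level. The smaller slot has length at most $HB^{j-1}$. It is at distance at least $B^j$ from each read or write time $t^*$ of the larger slot. By Taylor's theorem, on the smaller slot the function $t\mapsto B^j/(t-t^*)$ is within $(H/B)^\nu$ of a polynomial of degree less than $\nu$. The weights of the smaller slot, whether binomial or $\lambda_l$, annihilate that polynomial. Consequently,
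\[
|\Lambda_c(S_{c'})|\le2^\nu\nu^{C_0\nu}(H/B)^\nu=2^{-2\nu}.
\]

Write $c'\sim c$ if one of the two slots strictly contains the other. Let $F=\sum_ca_cS_c$ with arbitrary \emph{words} $a_c\in[0;2^\rho-1]$. Combining the last bound with \eqref{eq:R}, we obtain for every $c=(j,i)$
\begin{equation}\label{eq:decode}
\Big|\Lambda_c(F)-\sum_{c'\sim c}a_{c'}\Lambda_c(S_{c'})-a_{(j,i-r)}\Big|\le K'2^{\rho-2\nu}\le\frac18 .
\end{equation}
Here $a_{(j,i-r)}$ is taken to be $0$ if $i<r$.

\emph{Step (iv): The program.} The program $\Pi'$ has length $K'$. It has a word register and an accumulator for each level, one input register and three working registers. The new signal has tolerance $\kappa=\nu^{-C_0\nu}/32$.

During the slot $c=(j,i)$, the word register of level $j$ holds a word $a_c$. At time $p_{c,m}$ the program writes $a_c(-1)^m\binom\nu mB^j$, so the new signal is $F=\sum_ca_cS_c$. At time $t_{c,l}$ it reads, by placing in the input register an arbitrary multiple of $\kappa$ of modulus at most $2^{4\nu}$. This number is the value of the step. The range suffices, because $|F(t_{c,l})|\le K'2^{\rho+\nu}B^h\le2^{4\nu}$.

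Each multiple $t<K'$ of $B$ is followed by $B-1$ free times. The program uses $O(h^2)$ of them for the following actions, in this order, and idles otherwise.
\begin{enumerate}
\item If $t=t_{c,l}$, add $\lambda_l$ times the input register to the accumulator of $c$.
\item For each slot that begins at $t$, set the word register of its level to the integer nearest to the accumulator, and clear the accumulator. No transition is permitted if that integer lies outside $[0;2^\rho-1]$. Then perform any transfer scheduled below.
\item For each slot $c'$ that begins at $t$ and each slot $c\supsetneq c'$, subtract $a_{c'}\Lambda_c(S_{c'})$ from the accumulator of $c$, and subtract $a_c\Lambda_{c'}(S_c)$ from that of $c'$. Both words are in registers at this time.
\end{enumerate}
Every term added or subtracted is first rounded to a multiple of $2^{-2\nu}$. An accumulator receives at most $2^{\nu+1}$ terms per slot, so the total rounding error is at most $1/8$.

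Assign to each register of $\Pi$ its own pair consisting of a level $j$ and a residue class modulo $r+1$. Its slots are the $(j,i)$ with $i$ in that class. Each half of $[(k-1)\Delta,k\Delta]$ contains a slot of every register. The transfers are as follows.
\begin{itemize}
\item In the first half, the results of step $k-1$ of $\Pi$, if $k>1$, are copied from the working registers into the word registers. Each copy is made at the start of a slot of the register concerned.
\item In the second half, the operands of step $k$ are copied into the working registers, again at the starts of their slots.
\end{itemize}
At time $k\Delta$, step $k$ of $\Pi$ is executed on the working registers. This time is free, since it is an end of slots at all levels. The values written to the old signals are multiplied by $\Delta$, so these signals take the same values at their read steps as in $\Pi$.

\emph{Step (v): Correctness and size.} Suppose that every read of the new signal is within $4\kappa$ of $F$. The reads then contribute an error of at most $4\kappa\sum_l|\lambda_l|\le1/8$ to an accumulator. By \eqref{eq:decode}, at the end of the slot $(j,i)$ its accumulator is within $3/8$ of $a_{(j,i-r)}$. Thus $a_{(j,i+1)}=a_{(j,i-r)}$, unless a transfer replaces this word. Every simulated register therefore keeps its content until it is overwritten, and a $4$-accurate run of $\Pi'$ yields a $4$-accurate run of $\Pi$.

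Conversely, take a $1$-accurate run of $\Pi$. Define all the words $a_c$ by this recursion and the transfers, and let each new read be $F(t_{c,l})$ rounded towards zero to a multiple of $\kappa$. The same estimate shows that the accumulators reproduce these words. We obtain a $1$-accurate run of $\Pi'$.

Each step names at most three registers, and all register contents, values and tolerances need $O(\nu\log\nu)=O(\rho\log^2\rho)$ bits. The constants $\lambda_l$ and $\Lambda_c(S_{c'})$ are explicit rational numbers. All tables can therefore be computed in time $2^{O(\rho\log^2\rho)}$. \qed

\end{document}
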